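# The Generalized Magician's Problem with Multiple Workers: Optimal Convergence Rates in the Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Generalized Magician's Problem with Multiple Workers (GMPMW), an unknown number of tasks are assigned online to $L$ workers. Rewards are hidden within known ranges, costs are random and at most 1, and the budget $K$ covers the expected total cost averaged over the workers. Wu, Bao, Liang and Ge gave an algorithm for this problem and proved it asymptotically optimal when all reward lower bounds are zero. We treat general reward ranges. From the ranges we compute a limit ratio $\rho$ and a margin $\Delta\in[0,1]$, and we prove that the best competitive ratio among algorithms that never exceed the budget is
$$\rho\left(1-\Theta\Big(\frac1{\sqrt K+\Delta K}\Big)\right),$$
with absolute constants. For $L\ge2$, almost every choice of ranges has $\Delta>0$ and positive lower bounds. The previous guarantee then falls short of $\rho$ by order $K^{-1/2}$, while our Two-Lottery Assignment (TLA) algorithm falls short by order $1/K$, which is optimal.

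## 1 INTRODUCTION

The Generalized Magician's Problem (GMP) [Alaei et al., 2013] asks a decision maker to accept tasks of random cost under a budget $K$ that suffices only in expectation. Wu et al. [2025] extended it to several workers with different costs and rewards. Their motivating example is a device that chooses which inference model to run on each request.

Their Online Worker Assignment (OWA) algorithm fixes one assignment probability per worker in advance. Its competitive ratio is at least the value $\alpha_{\rm OWA}$ of an optimization problem, and
$$\alpha_{\rm OWA}\ge\max\{1/L,c\}\,(1-K^{-1/2}),$$
where $c$ is the smallest possible reward divided by the largest. They proved asymptotic optimality when every worker's reward can be zero. This leaves open the optimal limit for other ranges, and whether a loss of order $K^{-1/2}$ is needed.

We settle both questions. A single worker can correct an unlucky run of costs only by discarding tasks. With several workers, the decision maker can also send cheap workers to the sample paths that have spent much, and expensive workers to those that have spent little. This need not reduce the reward guarantee for any task. When $\Delta>0$, it keeps the fluctuation of total consumption bounded independently of $K$.

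**Main Results:**

- If $\Delta>0$ and $K>50/\Delta$, TLA never exceeds the budget and is $\rho\,(1-50/(\Delta K))$-competitive (Theorem 1). In comparison, $\alpha_{\rm OWA}\le\rho-c/\sqrt K$ (Proposition 1).
- Among algorithms that never exceed the budget, the optimal relative loss is $\Theta(1/(\sqrt K+\Delta K))$, with constants independent of $K$, $L$ and the ranges (Theorems 2 and 3). If overruns are permitted, the same holds except that our lower bound on the loss weakens by a factor $\rho\ge1/L$ when $\Delta>1/26$.
- For fixed ranges, with or without overruns, the optimal ratio tends to $\rho$. The rate is $\Theta(1/K)$ if $\Delta>0$ and $\Theta(K^{-1/2})$ if $\Delta=0$ (Corollary 1).

## 2 RELATED WORK

### 2.1 MAGICIAN'S PROBLEMS AND CONTENTION RESOLUTION

For one worker with 0–1 costs, Alaei [2014] accepts every task with probability $1-(K+3)^{-1/2}$. Jiang et al. [2022] found the best possible probability for every integer $K$. Its loss is still of order $K^{-1/2}$, and the worst case is a Poisson limit, which our hard instances also use. For costs in $[0,1]$, Alaei et al. [2013] obtained $1-K^{-1/2}$. Yoshinaga and Kawase [2023] studied random costs that can be as large as the budget.

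Wu et al. [2025] is the closest work, and to our knowledge it has the best previous guarantee for GMPMW. We use its objective function, and we use its algorithm when $\Delta\sqrt K$ is small. Tracking the law of the consumption and thresholding it at a quantile is Alaei's technique.

### 2.2 FEEDBACK CONTROL AND LOAD BALANCING

Switching between two actions is known to beat square-root losses in queueing [Kim and Randhawa, 2018] and in pricing reusable resources [Balseiro et al., 2023]. Those results concern stationary systems with known rewards. Freund et al. [2023] showed that intervening near the end of the horizon can suffice to balance loads. In GMPMW an adversary chooses the rewards, the cost distributions and the horizon, so we maintain the guarantee separately for every task.

Our concentration argument adapts the two-sided exponential potential of Peres et al. [2015]. Los and Sauerwald [2021] analyze quantile-based rules in balls-into-bins models.

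## 3 THE MAGICIAN'S PROBLEM WITH MULTIPLE WORKERS

### 3.1 PROBLEM FORMULATION

We use the model of Wu et al. [2025]. Each task $t\in[T]$ is discarded or assigned to one worker $l\in[L]$. The assignment earns $u_{t,l}\in[\underline u_l,\overline u_l]$, where $\underline u_l\ge0$ and $\overline u_l>0$. It costs $r_{t,l}\in(0,1]$, drawn from a distribution $\mathcal R_{t,l}$ with a continuous density. Costs of different tasks are independent. The budget $K\ge1$ satisfies
$$\frac1L\sum_{t}\sum_{l}\mathbb E[r_{t,l}]\le K. \tag{1}$$

An assignment whose cost exceeds the remaining budget is an *overrun*. It earns nothing and exhausts the budget. An algorithm is *safe* if, on every instance, it has no overrun with probability one. Both OWA and TLA are safe.

### 3.2 ONLINE ENVIRONMENT AND COMPETITIVE RATIO

An adversary fixes $T$, the rewards and the distributions in advance. The algorithm initially knows only $K$, $L$ and the ranges. It sees $(\mathcal R_{t,l})_l$ when task $t$ arrives, and it sees the chosen worker's reward and cost after the assignment.

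Let $\mathrm{OPT}(i)$ be the offline optimum on a sample path $i$ of costs. An algorithm is *$\alpha$-competitive* if $\mathbb E[\mathrm{ALG}]\ge\alpha\max_i\mathrm{OPT}(i)$ on every instance. It is *weakly $\alpha$-competitive* if $\mathbb E[\mathrm{ALG}]\ge\alpha\,\mathbb E[\mathrm{OPT}]$ on every instance. We prove guarantees in the first sense and impossibility in the second, so our results hold for both.

### 3.3 THE LIMIT RATIO AND THE MARGIN

Write $|p|$ for the sum of the entries of $p\in\mathbb R_+^L$. A *lottery* is such a vector with $|p|\le1$. It selects worker $l$ with probability $p_l$ and otherwise discards the task. Let $q^0=\mathbf 1/L$ be the uniform lottery.

Let $u^j$ be the reward vector with entry $\overline u_j$ at $j$ and $\underline u_l$ at every $l\ne j$. Define
$$g^j=u^j/\overline u_j,\qquad f(p)=\min_{j}\langle p,g^j\rangle .$$
On $\mathbb R_+^L$, the function $f$ is monotone, positively homogeneous and superadditive. Every admissible reward vector $u$ satisfies $u\ge u_jg^j$ entrywise for each $j$. Hence
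$$\langle p,u\rangle\ge f(p)\max_l u_l. \tag{2}$$

**Definition 1.** *The limit ratio and the margin are*
$$\rho=f(q^0)=\frac1L\Big(1+\min_j\frac{\sum_{l\ne j}\underline u_l}{\overline u_j}\Big),\qquad \Delta=\max_{|q|=1,\ 0\le q\le2q^0}\frac{f(q)}{\rho}-1. \tag{3}$$

If $\overline u_j$ is the largest upper bound, then $g^j\le\mathbf 1$. Thus $1/L\le\rho\le1$. Also $0\le\Delta\le1$, since $q^0$ is feasible in (3) and $f(2q^0)=2\rho$.

We use one earlier guarantee.

**Fact 1** (Wu et al. [2025], Theorem 4). *OWA is $\alpha_{\rm OWA}$-competitive, where $\alpha_{\rm OWA}$ is the maximum of $f(p)$ over $p\ge0$ subject to*
$$\max_lp_l<1/L,\qquad (1-|p|)(1-L\max_lp_l)\ge1/K. \tag{4}$$

The point $(1-K^{-1/2})q^0$ satisfies (4), so $\alpha_{\rm OWA}\ge\rho(1-K^{-1/2})$.

## 4 TWO-LOTTERY ASSIGNMENT (TLA) ALGORITHM DESIGN

Assume $\Delta>0$ and $K>50/\Delta$. Let $\Theta_t$ be the resource consumed before task $t$, and let $h_t$ be its law over all sample paths. TLA uses a slow lottery on roughly the upper half of this law and a fast lottery on the rest. A guard discards tasks when $\Theta_t$ approaches a moving barrier. To repay the reward lost to the guard, TLA slightly enlarges the fast group.

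### 4.1 PRE-CALCULATION PHASE

Let the *fast lottery* $q^+$ attain the maximum in (3). Set
$$S=K-50/\Delta,\qquad \gamma=S/K,\qquad D=10/\Delta .$$
For $x>0$, define
$$\Psi(x)=\frac{12\,((D-x)^+)^2}{D^2x},\qquad \psi(x)=\min\{1,\Psi(x)\}.$$
Initialize $s_1=0$ and $h_1=\delta_0$.

### 4.2 WORKER-ASSIGNMENT PHASE

When task $t$ arrives, put $m_t=\gamma\,(\mathbb E[r_{t,l}])_l$ and $\bar m_t=\langle q^0,m_t\rangle$. Then proceed as follows.

1. Let the *slow lottery* $q_t^-$ be whichever of $2q^0-q^+$ and $\frac{1-\Delta}{1+\Delta}q^+$ has the smaller inner product with $m_t$.
2. Set the barrier $b_t=K-(1-\Delta/2)(S-s_t)$. From $h_t$, compute
$$\pi_t=\mathbb E[\psi(b_t-\Theta_t)],\qquad w_t=\max\Big\{\frac14,\ \frac12-\frac{\pi_t}{2\Delta}\Big\}.$$
3. Let the baseline $\theta_t$ be a $(1-w_t)$-quantile of $h_t$. Set $Z_t=1$ if $\Theta_t>\theta_t$ and $Z_t=0$ if $\Theta_t<\theta_t$. At equality, randomize so that $\Pr(Z_t=1)=w_t$.
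4. With probability $\psi(b_t-\Theta_t)$, the guard discards the task. Otherwise, use the lottery $\gamma q_t^-$ if $Z_t=1$ and $\gamma q^+$ if $Z_t=0$.

The cap $q^+\le2q^0$ in (3) ensures that $2q^0-q^+$ is a lottery.

### 4.3 PROCESSING AND CALIBRATION PHASES

Let $R_t\in[0,1]$ be the cost incurred, with $R_t=0$ after a discard. Set $\Theta_{t+1}=\Theta_t+R_t$ and $s_{t+1}=s_t+\bar m_t$.

To obtain $h_{t+1}$, leave in place the part of $h_t$ stopped by the guard. Convolve the remaining slow and fast parts with the cost laws of their lotteries. The law $h_{t+1}$ depends on the revealed distributions and not on realized costs.

### 4.4 TLA ALGORITHM COMPLEXITY

The pre-calculation is a linear program with $L+1$ variables. Each task needs one expectation, one quantile, two mixtures and two convolutions. As in the competitive analysis of OWA, we treat these operations as exact.

## 5 THEORETICAL ANALYSIS

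### 5.1 COMPETITIVE RATIO OF THE TLA ALGORITHM

**Theorem 1.** *(Competitive Ratio) Let $\Delta>0$ and $K>50/\Delta$. TLA is safe, and its expected reward on every task $t$ is at least*
$$\rho\Big(1-\frac{50}{\Delta K}\Big)\max_lu_{t,l}.$$
*In particular, TLA is $\rho(1-50/(\Delta K))$-competitive.*

The complete proof is in Appendix A. One potential shows that $\Theta_t$ has exponential tails at scale $1/\Delta$. A second shows that the guard acts rarely enough to be repaid on the same task, at a total expected cost of at most $8/\Delta$.

**Proposition 1.** *(Comparison with OWA) Let $c=\min_l\underline u_l/\max_l\overline u_l$.*

*(a) $\alpha_{\rm OWA}\le\rho-c/\sqrt K$. Hence, if $c,\Delta>0$, the ratio in Theorem 1 exceeds $\alpha_{\rm OWA}$ whenever $K>(50\rho/(c\Delta))^2$.*

*(b) For $L\ge2$, we have $c,\Delta>0$ for Lebesgue-almost every choice of ranges.*

*Proof.* (a) If $p$ satisfies (4), then $p\le q^0$. Also $1-|p|\ge K^{-1/2}$, because $|p|\le L\max_lp_l$. Choose $j$ with $\langle q^0,g^j\rangle=\rho$. All entries of $g^j$ are at least $c$, so
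$$f(p)\le\rho-\langle q^0-p,g^j\rangle\le\rho-c(1-|p|).$$

(b) Outside finitely many algebraic hypersurfaces, $c>0$, this index $j$ is unique, and $g^j$ is not constant. Then $f=\langle\cdot,g^j\rangle$ near $q^0$. Moving a little mass from a smaller entry of $g^j$ to a larger one increases $f$, so $\Delta>0$. □

### 5.2 TIGHTNESS OF THE RATES

**Theorem 2.** *(Unavoidable Loss) Suppose an online algorithm is weakly $\rho(1-\varepsilon)$-competitive. Then:*

*(a) $\varepsilon\ge\rho/(3K)$.*

*(b) If the algorithm is safe, $\varepsilon\ge1/K$.*

*(c) If $\Delta\le1/26$, then $\varepsilon\ge\dfrac1{1296(\sqrt K+\Delta K)}$.*

The complete proof is in Appendix B. It uses two phases of tasks. In the first, expected cost is essentially proportional to reward, which forces the algorithm to spend. In the second, the workers are too similar to absorb the fluctuation of the costs. Since $T$ is unknown, the algorithm must meet its guarantee in each phase.

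### 5.3 OPTIMALITY

**Theorem 3.** *(Optimal Competitive Ratio) Let $\alpha^*$ be the supremum of the competitive ratios of safe online algorithms. For all $L\ge1$, $K\ge1$ and reward ranges,*
$$\frac1{1296(\sqrt K+\Delta K)}\ \le\ 1-\frac{\alpha^*}{\rho}\ \le\ \frac{51}{\sqrt K+\Delta K}.$$
*The same bounds hold for the supremum over all online algorithms, with the left side multiplied by $\rho$ when $\Delta>1/26$.*

*Proof.* Put $\varepsilon=1-\alpha^*/\rho\le1$. Fact 1 gives $\varepsilon\sqrt K\le1$. We also have $\varepsilon\Delta K\le50$: this is Theorem 1 if $\Delta K>50$, and it is trivial otherwise. Adding the two inequalities gives the right side.

If $\Delta\le1/26$, the left side is Theorem 2(c). Otherwise, part (b) gives $\varepsilon\ge1/(26\Delta K)$ for safe algorithms, and part (a) gives $\varepsilon\ge\rho/(78\Delta K)$ for all algorithms. □

For fixed ranges, $\rho$ and $\Delta$ are constants, so Theorem 3 gives the following.

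**Corollary 1.** *(Rate Dichotomy) Fix the reward ranges and let $K\to\infty$. Whether or not overruns are permitted, the optimal competitive ratio is $\rho-\Theta(1/K)$ if $\Delta>0$, and $\rho-\Theta(K^{-1/2})$ if $\Delta=0$.*

**Remark 1.** We have $\Delta=0$ if $L=1$, if all lower bounds are zero, or if all workers have the same range. Indeed, $f$ is then symmetric and concave, so $q^0$ maximizes it among lotteries. In these cases we do not improve on OWA. Corollary 1 shows that its rate cannot be improved.

## 6 A WORKED EXAMPLE

Take two workers with ranges $[0.6,1]$ and $[0.2,1]$. Then $g^1=(1,0.2)$, $g^2=(0.6,1)$ and $\rho=0.6$. The fast lottery is $q^+=(2/3,1/3)$, which gives $\Delta=2/9$. For $K>225$,
$$\alpha_{\rm OWA}\le0.6-\frac{0.2}{\sqrt K},\qquad 0.6-\frac{135}{K}\le\alpha^*\le0.6-\frac{0.6}{K}.$$
We have not optimized the constants, and these bounds separate the two guarantees only for large budgets.

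## 7 CONCLUSION

Two quantities computed from the reward ranges govern GMPMW. The ratio $\rho$ is the optimal limit, and the margin $\Delta$ determines how fast it can be approached. When $\Delta>0$, the choice of worker can absorb random costs, and the optimal loss is of order $1/K$. Sharp constants and the case of a known horizon are left open.

## A PROOF OF THEOREM 1

### A.1 SAFETY AND NOTATION

By (1), $s_t\le S$ for all $t\le T+1$. Therefore $b_t\le K$, and
$$b_t=s_t+\frac{50}\Delta+\frac\Delta2(S-s_t),\qquad b_{t+1}-b_t=\Big(1-\frac\Delta2\Big)\bar m_t\in[0,1]. \tag{5}$$
We have $D\ge10$, and the definition of $\Psi$ gives
$$\Psi(x)\ge3/x\qquad(0<x\le D/2). \tag{6}$$

Let $G_t=b_t-\Theta_t$ be the gap to the barrier. Then $G_1\ge50$, and by (6) a task is processed only if $G_t>3$. It follows inductively that $G_t>2$ for all $t$. Whenever a task is processed, more than three units of budget remain. Thus TLA is well defined and safe.

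Put
$$\mu_t^+=\langle q^+,m_t\rangle>0,\qquad \mu_t^-=\langle q_t^-,m_t\rangle,\qquad \eta_t=\frac{\mu_t^+-\mu_t^-}{\mu_t^++\mu_t^-}.$$
Comparing $q_t^-$ with each of its two candidates gives the first two statements below. The third holds for either candidate.
$$\frac{\mu_t^++\mu_t^-}2\le\bar m_t,\qquad \Delta\le\eta_t\le1,\qquad f(q^++q_t^-)=2\rho. \tag{7}$$
In particular,
$$\mu_t^-\le(1-\eta_t)\bar m_t,\qquad \mu_t^+-\mu_t^-\ge\Delta\mu_t^+. \tag{8}$$

With $\lambda=\Delta/8$, define
$$M_t=\mathbb E[e^{\lambda\Theta_t}]\,\mathbb E[e^{-\lambda\Theta_t}],\qquad \Pi_t=\mathbb E[\Psi(G_t)],\qquad \phi_t=\Pr(G_t<D+1).$$
Note that $\pi_t\le\min\{\Pi_t,\phi_t\}$.

Call step $t$ *regular* if $\phi_t\le1/8$ and $\Pi_t\le\Delta/2$. In a regular step,
$$1-2w_t=\pi_t/\Delta,\qquad w_t\in[1/4,1/2],\qquad G_t<D+1\ \Longrightarrow\ Z_t=1. \tag{9}$$
For the implication, observe that $b_t-D-1<\theta_t$ would give $\phi_t\ge\Pr(\Theta_t\ge\theta_t)\ge1/4$.

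We prove three lemmas about regular steps and then show that every step is regular. Within their proofs we often omit the subscript $t$.

### A.2 REGULAR STEPS

**Lemma 1.** *Let $p_t$ be the vector of probabilities with which the workers receive task $t$. In a regular step,*
$$f(p_t)\ge\gamma\rho,\qquad \mathbb E[R_t]\le\bar m_t+\eta_t\bar m_t\Pi_t/\Delta .$$

*Proof.* By (9), the guard acts only in the slow group. Hence
$$p/\gamma=(1-w)q^++(w-\pi)q^-=(w-\pi)(q^++q^-)+(1-2w+\pi)q^+.$$
Both coefficients on the right are nonnegative. Superadditivity, (7) and (9) give
$$f(p)/\gamma\ge2\rho(w-\pi)+\rho(1+\Delta)(1-2w+\pi)=\rho(1+\Delta\pi)\ge\rho.$$
For the cost,
$$\mathbb E[R]\le(1-w)\mu^++w\mu^-=\frac{\mu^++\mu^-}2\big(1+\eta(1-2w)\big)\le\bar m\Big(1+\frac{\eta\Pi}\Delta\Big).\qquad\square$$

**Lemma 2.** *In a regular step, $M_t\le4$ implies $M_{t+1}\le4$.*

*Proof.* Since $0\le R\le1$, we always have $M_{t+1}\le e^\lambda M_t$. As $3e^{1/8}<4$, it suffices to show that $M_{t+1}\le M_t$ when $M=M_t\ge3$.

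Let $\mathbb E_\pm$ denote expectation after reweighting by $e^{\pm\lambda\Theta}/\mathbb E[e^{\pm\lambda\Theta}]$. For $i\in\{0,1\}$, put
$$A_i=\mathbb E[e^{\lambda(\Theta-\theta)}\mathbf 1_{Z=i}],\qquad B_i=\mathbb E[e^{-\lambda(\Theta-\theta)}\mathbf 1_{Z=i}].$$
The threshold rule gives $A_1\ge w\ge B_1$ and $B_0\ge1-w\ge A_0$. Thus
$$M=(A_0+A_1)(B_0+B_1)\le\frac{A_1B_0}{w(1-w)},\qquad A_0B_1\le w(1-w).$$
It follows that
$$\mathbb E_+Z-\mathbb E_-Z=\frac{A_1B_0-A_0B_1}M\ge w(1-w)\Big(1-\frac1M\Big)\ge\frac3{16}\cdot\frac23=\frac18. \tag{10}$$

By (9), the conditional mean cost is
$$C:=\mathbb E[R\mid\Theta,Z]=\mu^+-(\mu^+-\mu^-)Z-\mu^-\psi(G).$$
The variable $\psi(G)$ is a nondecreasing function of $\Theta$. Chebyshev's association inequality therefore gives $\mathbb E_+\psi(G)\ge\mathbb E\psi(G)\ge\mathbb E_-\psi(G)$. Using (8), (10) and $C\le\mu^+$, we obtain
$$\mathbb E_-C-\mathbb E_+C\ge\Delta\mu^+/8\ge\lambda\,\mathbb E_-C.$$
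Hence $\mathbb E_+C\le e^{-\lambda}\mathbb E_-C$.

Convexity gives $e^{\pm\lambda R}\le1+(e^{\pm\lambda}-1)R$. With $y=(1-e^{-\lambda})\mathbb E_-C\in[0,1)$, we conclude that
$$M_{t+1}\le M_t\big(1+(e^\lambda-1)\mathbb E_+C\big)(1-y)\le M_t(1+y)(1-y)\le M_t.\qquad\square$$

**Lemma 3.** *In a regular step,*
$$\Pi_{t+1}\le\Big(1-\frac{\eta_t\bar m_t}{2D}\Big)\Pi_t+\frac{200}{D^3}\,\bar m_t\phi_t .$$

*Proof.* On $(0,D]$ we have $\Psi(x)=12/x-24/D+12x/D^2$. The function $\Psi$ is continuously differentiable, convex and nonincreasing on $(0,\infty)$, and $12/x-\Psi(x)$ is also convex there.

For $x>2$, put $d_-=\Psi(x-1)-\Psi(x)$ and $d_+=\Psi(x)-\Psi(x+1)$. The two convexity properties give
$$0\le d_--d_+\le\frac{24}{x(x^2-1)},\qquad d_+\ge\frac{\Psi(x)}D, \tag{11}$$
where the last inequality uses $\Psi(x+D)=0$. We claim that
$$(1-\psi(x))d_--d_+\le200/D^3. \tag{12}$$
There are three cases.

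- If $\psi(x)=1$, the left side is nonpositive.
- If $x>D/2\ge5$, then (11) bounds it by $25/x^3\le200/D^3$.
- Otherwise $x\le D/2$, and $\psi(x)\ge3/x$ by (6). Also $d_-=\frac{12}{x(x-1)}-\frac{12}{D^2}\ge\frac9{x(x-1)}$. Thus $\psi(x)d_-\ge\frac{27}{x^2(x-1)}\ge d_--d_+$, and the left side is nonpositive.

Now condition on $G_t=x$. Then $G_{t+1}=x+v-R$, where $v=(1-\Delta/2)\bar m\in[0,1]$. If $x\ge D+1$, both $\Psi(G_t)$ and $\Psi(G_{t+1})$ vanish.

Suppose $x<D+1$. Since $|v-R|\le1$, convexity and $d_-\ge d_+$ give
$$\Psi(x+v-R)-\Psi(x)\le(R-v)^+d_--(v-R)^+d_+\le Rd_--vd_+.$$
By (8) and (9), $\mathbb E[R\mid G_t=x]\le(1-\psi(x))(1-\eta)\bar m$. Moreover $v\ge(1-\eta/2)\bar m$. The conditional expected increase of $\Psi$ is therefore at most
$$\bar m(1-\eta)\big[(1-\psi(x))d_--d_+\big]-\frac{\eta\bar m}2d_+\ \le\ \frac{200\bar m}{D^3}-\frac{\eta\bar m}{2D}\Psi(x),$$
by (11) and (12). Averaging over $x$ proves the lemma. □

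### A.3 COMPLETING THE PROOF

We show by induction that
$$M_t\le4,\qquad \Pi_t\le\Delta/2,\qquad \mathbb E[\Theta_t]\le s_t+8/\Delta. \tag{13}$$
Initially $M_1=1$, $\Pi_1=0$ and $\Theta_1=0$. Assume (13) at all times $\tau\le t$.

By Jensen's inequality, $\mathbb E[e^{\lambda(\Theta_\tau-\mathbb E\Theta_\tau)}]\le M_\tau\le4$. By (5) and $\Delta\le1$,
$$b_\tau-D-1-\mathbb E[\Theta_\tau]\ge\frac{31}\Delta+\frac\Delta2(S-s_\tau).$$
Markov's inequality and $4e^{-31/8}<1/8$ now give
$$\phi_\tau\le\tfrac18e^{-\Delta^2(S-s_\tau)/16}. \tag{14}$$
Thus every step $\tau\le t$ is regular, and Lemma 2 gives $M_{t+1}\le4$.

Next, Lemma 3, $\eta_t\ge\Delta$ and $D=10/\Delta$ give
$$\Pi_{t+1}\le\Big(1-\frac{\Delta\bar m_t}{2D}\Big)\frac\Delta2+\frac{25\bar m_t}{D^3}=\frac\Delta2.$$

The right side of (14) increases with $s_\tau$, and $s_{\tau+1}-s_\tau=\bar m_\tau$. Therefore
$$\sum_{\tau\le t}\bar m_\tau\phi_\tau\le\frac18\int_0^Se^{-\Delta^2(S-s)/16}\,ds\le\frac2{\Delta^2}.$$
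Summing Lemma 3 over $\tau\le t$ and using $\Pi_1=0\le\Pi_{t+1}$ yields
$$\sum_{\tau\le t}\eta_\tau\bar m_\tau\Pi_\tau\le\frac{400}{D^2}\cdot\frac2{\Delta^2}=8.$$
Lemma 1 then gives $\mathbb E[\Theta_{t+1}]\le s_{t+1}+8/\Delta$. This completes the induction.

All steps are therefore regular. By Lemma 1 and (2), task $t$ earns at least $\gamma\rho\max_lu_{t,l}$ in expectation. Since $\gamma=1-50/(\Delta K)$ and $\mathrm{OPT}(i)\le\sum_t\max_lu_{t,l}$ on every path, Theorem 1 follows. □

## B PROOF OF THEOREM 2

We may assume $\varepsilon\le1$. Let $\mathcal G$ be the convex hull of $g^1,\dots,g^L$.

### B.1 A TWO-PHASE INSTANCE

Fix an integer $k\ge K$, a vector $g\in\mathcal G$, and a vector $z\in\mathbb R_+^L$ whose average entry $\bar z$ is less than $k$. Let $N$ be a large integer; all $o(1)$ terms refer to $N\to\infty$. Put
$$a=K/k,\qquad \zeta=a/(4N^3),\qquad s=k-\bar z-1/N.$$
Choose $j_0$ with $\langle q^0,g^{j_0}\rangle=\rho$. The phases have the following parameters.

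| Phase $i$ | Number of tasks $N_i$ | Reward direction $g^{(i)}$ | Rate vector $z^{(i)}$ |
|---|---|---|---|
| 1 | $N$ | $g^{j_0}$ | $s\,g^{j_0}/\rho$ |
| 2 | $N^2$ | $g$ | $z$ |

**Costs.** Draw independent uniform variables $\xi_t\in[0,1]$. In phase $i$, worker $l$ has a *large* cost if $\xi_t\le z_l^{(i)}/N_i$, and a *small* cost otherwise. Small costs have a continuous density supported on $[\zeta,2\zeta]$. Large costs have a continuous density with support $[a-\zeta/(2k),1]$ and mean at most $a$. Sharing $\xi_t$ across workers is only a coupling: the algorithm, and the offline solution below, each look at no more than one worker's cost per task.

One small cost per task totals at most $2\zeta(N+N^2)\le a/N$. The left side of (1) is thus at most $a(s+\bar z)+a/N=K$. Both the full sequence and its first phase alone are valid instances.

**Rewards.** Write $g^{(i)}=\sum_j\omega_jg^j$ as a convex combination, and set $c_i=(\sum_j\omega_j/\overline u_j)^{-1}$. Each task of phase $i$ independently receives type $j$ with probability $c_i\omega_j/\overline u_j$, and then has reward vector $u^j$. Its expected reward vector is $c_ig^{(i)}$, and the expected value of $\overline u_j$ is $c_i$. The competitive guarantee holds for each fixed type sequence, so it also holds on average over the types.

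An offline solution can assign each task of type $j$ to worker $j$ whenever that cost is small. This is feasible, and its expected reward in phase $i$ is at least $c_i(N_i-\|z^{(i)}\|_\infty)$.

**Live assignments.** Call an assignment *live* if fewer than $k$ earlier assignments had large costs. After $k$ large costs, at most $\zeta/2$ of the budget remains, which is less than any cost. So only live assignments earn a reward.

Let $p_{t,l}$ be the probability of a live assignment of task $t$ to worker $l$. Let $X_i$ count the large costs on live assignments in phase $i$. The decision at time $t$ is independent of $\xi_t$ and of the current type. Hence the expected reward of a task in phase $i$ is at most $c_i\langle p_t,g^{(i)}\rangle$, and
$$X_1+X_2\le k,\qquad \mathbb E[X_i]=\frac1{N_i}\sum_{t\in\text{phase }i}\langle p_t,z^{(i)}\rangle. \tag{15}$$

The algorithm behaves identically in phase 1 whether or not phase 2 follows. Apply its guarantee first to phase 1 alone. Then apply it to the full sequence, where phase 1 contributes only $O(N)=o(N_2)$ reward. We obtain
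$$\frac1{N_i}\sum_{t\in\text{phase }i}\langle p_t,g^{(i)}\rangle\ge\rho(1-\varepsilon)-o(1),\qquad i=1,2. \tag{16}$$
Combining (15) and (16) for $i=1$ gives
$$\mathbb E[X_1]\ge(1-\varepsilon)(k-\bar z)-o(1). \tag{17}$$

### B.2 PARTS (a) AND (b)

For (a), take $k=\lceil K\rceil$, $z=0$, and $g=g^j$ with $\overline u_j$ maximal, so that $g\le\mathbf 1$. For every $t$ in phase 2, (17) gives
$$\langle p_t,g\rangle\le\Pr(X_1<k)\le\mathbb E[k-X_1]\le\varepsilon k+o(1).$$
By (16), $\rho(1-\varepsilon)\le\varepsilon k$. Therefore $\varepsilon\ge\rho/(k+\rho)\ge\rho/(3K)$.

For (b), take $z=0$, any $g$, and any integer $k\ge K$. The support of the large costs reaches 1. Almost surely, a safe algorithm therefore uses a worker with a positive rate only when at least one unit of budget remains. Considering the last large cost incurred gives
$$X_1\le1+\frac{K-1}{a-\zeta/(2k)}.$$
By (17), $(1-\varepsilon)k\le1+k(K-1)/K$. Letting $k\to\infty$ gives $\varepsilon\ge1/K$.

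### B.3 PART (c)

We first find a reward direction in which the workers are nearly equivalent.

**Lemma 4.** *There are $g\in\mathcal G$ and $d\in\mathbb R_+^L$ such that $g/\rho\le\mathbf 1+d$ and $\langle q^0,d\rangle\le\Delta$.*

*Proof.* By the minimax theorem,
$$\min_{g\in\mathcal G}\frac1L\sum_l\Big(\frac{g_l}\rho-1\Big)^+=\min_{g\in\mathcal G}\max_{0\le y\le q^0}\Big\langle y,\frac g\rho-\mathbf 1\Big\rangle=\max_{0\le y\le q^0}\Big(\frac{f(y)}\rho-|y|\Big).$$
For any such $y$, the lottery $q=y+(1-|y|)q^0$ is feasible in (3). Superadditivity gives $f(q)\ge f(y)+(1-|y|)\rho$, so $f(y)/\rho-|y|\le\Delta$. Take a minimizing $g$ and set $d_l=(g_l/\rho-1)^+$. □

Use this $g$, and set
$$k=\lceil K\rceil,\qquad n=\min\{k/2,\ (36\Delta)^{-2}\},\qquad z=n(\mathbf 1+2d),$$
with $n=k/2$ if $\Delta=0$. Since $\Delta\le1/26$, we have $n\ge1/2$ and $n\le\bar z\le n(1+2\Delta)<k$.

Let $Y=k-X_1$ and $y=2\Delta n+\varepsilon(k-n)$. Part (a) shows that $\varepsilon>0$, so $y\ge0$. By (17),
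$$\mathbb E[Y]\le n+y+o(1). \tag{18}$$

Let $V$ count the tasks in phase 2 with $\xi_t\le n/N^2$. Every worker's cost is large on these tasks. Let $V'$ count those among them that receive no live assignment. Then
$$V-V'\le X_2\le Y,\qquad \mathbb E[V']=\frac n{N^2}\sum_{t\in\text{phase }2}(1-|p_t|).$$

Lemma 4 gives $g/\rho\le\frac12(\mathbf 1+z/n)$. Substituting this into (16) and using (15), we find
$$2n(1-\varepsilon)\le n-\mathbb E[V']+\mathbb E[X_2]+o(1).$$
With $X_2\le Y$ and (18), this gives
$$\mathbb E[V']\le y+2\varepsilon n+o(1). \tag{19}$$

The variables $V$ and $Y$ are independent, so Jensen's inequality gives
$$\mathbb E(V-\mathbb EY)^+\le\mathbb E(V-Y)^+\le\mathbb E[V'].$$
Together with (18) and (19), this yields
$$\mathbb E(V-n)^+\le2y+2\varepsilon n+o(1)=4\Delta n+2\varepsilon k+o(1). \tag{20}$$

On the other hand, $V$ is binomial with mean $n$, variance $\sigma^2=n-o(1)$, and fourth central moment at most $3\sigma^4+\sigma^2$. Hölder's inequality and $n\ge1/2$ give
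$$\mathbb E(V-n)^+=\frac12\mathbb E|V-n|\ge\frac{\sigma^3}{2\sqrt{3\sigma^4+\sigma^2}}\ge\frac{\sqrt n}{2\sqrt5}-o(1)\ge\frac{2\sqrt n}9-o(1).$$

Our choice of $n$ ensures that $4\Delta n\le\sqrt n/9$. Letting $N\to\infty$ in (20) and using $k\le2K$, we conclude that
$$\varepsilon\ge\frac{\sqrt n}{18k}\ge\frac1{\max\{36\sqrt K,\ 1296\,\Delta K\}}\ge\frac1{1296(\sqrt K+\Delta K)}.\qquad\square$$
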